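# A One-Inequality Convergence Proof for the Simple Sufficient Descent Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the global convergence theorem of Zhang, Xiao, and Zhou for their simple sufficient descent method with the Grippo–Lucidi line search. The proof tests one fixed steplength and sums one inequality. It uses no Zoutendijk condition, no uniform bound on the gradients or directions, and no argument by contradiction. For an objective that is bounded below and has a Lipschitz continuous gradient, it shows that the squared gradient norms are summable. This contains the original theorem, which assumes in addition a bounded level set and concludes that the gradient norms have lower limit zero.

## 1. Introduction

Consider the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1.1}$$

with $f$ continuously differentiable and $g=\nabla f$. A line search method produces iterates

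$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$

and we write $g_k=g(x_k)$. Several methods are designed so that $g_k^\top d_k=-\|g_k\|^2$ for any choice of steplengths. Examples are the modified PRP methods of Zhang et al. [1] and Cheng [2], and the projection scheme of An et al. [3]. By applying that scheme to the previous gradient, Zhang, Xiao, and Zhou [4] obtained the simple sufficient descent (SSD) method. Their main result [4, Theorem 3.5] is that $\liminf_{k\to\infty}\|g_k\|=0$ under the line search of Grippo and Lucidi [5], provided that $g$ is Lipschitz continuous and the initial level set is bounded.

The proof in [4] first estimates $\alpha_k$ from the last rejected trial step, with a separate case for immediate acceptance. It then bounds $\|d_k\|$ uniformly, using the level set, and reaches a contradiction in two further cases according to whether $\liminf\alpha_k$ vanishes.

Standard arguments can shorten this in two ways. One can derive the Zoutendijk-type condition $\sum\|g_k\|^4/\|d_k\|^2<\infty$ (see [6]) and insert a bound $\|d_k\|\le M$. Alternatively, one can suppose that $\|g_k\|\ge\epsilon$ for all $k$ and bound the steplengths below in terms of $\epsilon$ and $M$. These are the shortest earlier routes that we know, and both pass through the boundedness of the whole sequence of directions. The direct analysis of gradient-related methods (see, for example, [7]) avoids that step. However, it requires $\|d_k\|\le c\|g_k\|$ at every iteration, which the SSD formula does not supply.

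Our observation is that the last bound is needed only when the gradient norm has not just dropped sharply, and then it is automatic. If $f$ has a Lipschitz gradient, this gives a constant $\kappa>0$ such that every iteration satisfies

$$f(x_k)-f(x_{k+1})\ge \kappa\left(\|g_k\|^2-\tfrac12\|g_{k-1}\|^2\right). \tag{1.3}$$

When $f$ is bounded below, summing (1.3) yields $\sum\|g_k\|^2<\infty$, and the proof is finished.

The ingredients have precedents. The acceptance of all sufficiently short steps under a Lipschitz condition goes back to Armijo [8]. Mishchenko [9] separates "steady" from "sharp" iterations by the ratio of successive gradient norms in his analysis of a regularized Newton method, and then counts the two kinds. Absorbing a term from the previous iteration into a telescoping sum is familiar from inertial methods [10]. The contribution here is inequality (1.3) for the SSD method and the resulting proof, which we have not found in the literature. No result from the cited works is used in the proof.

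Section 2 records the properties of the direction. Section 3 states the algorithm and proves its convergence, and Section 4 contains some remarks. All norms are Euclidean.

## 2. The Search Direction

Put $g_{-1}=0$. For $g_k\ne0$, the direction of [4] is

$$d_k=-g_k+H_kg_{k-1},\qquad H_k=I-\frac{g_kg_k^\top}{\|g_k\|^2}. \tag{2.1}$$

In particular, $d_0=-g_0$. The vector $H_kg_{k-1}$ is the orthogonal projection of $g_{k-1}$ onto $g_k^\perp$, so it is orthogonal to $g_k$ and no longer than $g_{k-1}$. Hence, by Pythagoras' theorem,

$$g_k^\top d_k=-\|g_k\|^2,\qquad \|g_k\|^2\le\|d_k\|^2\le\|g_k\|^2+\|g_{k-1}\|^2. \tag{2.2}$$

## 3. The Method and Its Convergence

Fix $\beta>0$ and $\delta,\rho\in(0,1)$. We call the numbers $\beta\rho^j$, $j=1,2,\ldots$, the *trial steplengths*. (Starting from $j=0$ changes nothing below.) The line search returns the first, and hence the largest, trial steplength $t$ such that

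$$f(x_k+td_k)\le f(x_k)-\delta t^2\|d_k\|^2. \tag{3.1}$$

*Algorithm 3.1* (SSD [4]).

*Step 1.* Choose $x_0\in\mathbb R^n$ and put $k=0$.

*Step 2.* Terminate if $g_k=0$. Otherwise form $d_k$ from (2.1).

*Step 3.* Let $\alpha_k$ be the largest trial steplength satisfying (3.1).

*Step 4.* Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and return to Step 2.

*Assumption 3.2.* The function $f$ is continuously differentiable, and $f_*=\inf f>-\infty$.

*Assumption 3.3.* For some $L>0$, we have $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.

Assumption 3.3 is the same as in [4]. Assumption 3.2 is weaker than its counterpart there, because a continuous function with a bounded level set $\{x: f(x)\le f(x_0)\}$ attains its minimum.

For $t>0$, the mean value theorem, Assumption 3.3, and (2.2) give, for some $\theta\in(0,1)$,

$$f(x_k+td_k)-f(x_k)=t\,g(x_k+\theta td_k)^\top d_k\le-t\|g_k\|^2+Lt^2\|d_k\|^2.$$

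Thus (3.1) holds whenever

$$(L+\delta)\,t\,\|d_k\|^2\le\|g_k\|^2. \tag{3.2}$$

In particular, Step 3 is well defined. For the analysis, fix once and for all a trial steplength $\tau$ with $3(L+\delta)\tau\le1$.

**Lemma 3.4.** *Under Assumption 3.3, every step of Algorithm 3.1 satisfies*

$$f(x_k)-f(x_{k+1})\ge\delta\tau^2\left(\|g_k\|^2-\tfrac12\|g_{k-1}\|^2\right). \tag{3.3}$$

*Proof.* The left side is nonnegative by (3.1), so we may assume that $\|g_{k-1}\|^2\le2\|g_k\|^2$. Then $\|d_k\|^2\le3\|g_k\|^2$ by (2.2), so $t=\tau$ satisfies (3.2) and hence (3.1). Therefore $\alpha_k\ge\tau$, and

$$f(x_k)-f(x_{k+1})\ge\delta\alpha_k^2\|d_k\|^2\ge\delta\tau^2\|g_k\|^2. \qquad\square$$

**Theorem 3.5.** *Under Assumptions 3.2 and 3.3, Algorithm 3.1 either terminates at a stationary point or generates an infinite sequence with*

$$\sum_{k=0}^\infty\|g_k\|^2\le\frac{2\,(f(x_0)-f_*)}{\delta\tau^2}. \tag{3.4}$$

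*In the latter case, $\lim_{k\to\infty}\|g_k\|=0$.*

*Proof.* Sum (3.3) over $k=0,\ldots,N-1$. Since $g_{-1}=0$,

$$f(x_0)-f_*\ge f(x_0)-f(x_N)\ge\frac{\delta\tau^2}{2}\sum_{k=0}^{N-1}\|g_k\|^2. \tag{3.5}$$

If the algorithm does not terminate, let $N\to\infty$. $\square$

## 4. Concluding Remarks

Theorem 3.5 contains the convergence theorem of [4] for the same algorithm and the same range of parameters. It replaces the bounded level set by a lower bound on $f$, and the lower limit by square summability. The only facts about the direction that enter the proof are those in (2.2), so the theorem holds for any directions that satisfy them.

The proof is also quantitative. Under Assumptions 3.2 and 3.3, inequality (3.5) shows that at most $2(f(x_0)-f_*)/(\delta\tau^2\epsilon^2)$ iterations have $\|g_k\|\ge\epsilon>0$. The largest admissible $\tau$ is at least $\rho\min\{\beta,\,1/(3(L+\delta))\}$. The algorithm itself uses neither $\tau$ nor $L$.

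Finally, Lemma 3.4 of [4] is printed as $\sum\|g_k\|^2/\|d_k\|^2<\infty$. This cannot hold in general, since for $n=1$ we have $d_k=-g_k$ and every term equals one. The estimate derived in its proof has $\|g_k\|^4$ in the numerator. That version follows from (3.4), because $\|g_k\|^4/\|d_k\|^2\le\|g_k\|^2$.
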